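\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\kmax}{\kappa_{\max}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Landscape Theorem for\\
One-hidden-layer Neural Networks with General Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
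\maketitle

\begin{abstract}
Gao, Makkuva, Oh and Viswanath used score functions to design a loss for one-hidden-layer networks with non-Gaussian inputs. Their main theorem says that all local minima of this loss are global, that its saddle points are strict, and that its approximate local minima recover the true weights. Their proof is a reduction to the landscape theorem of Ge, Lee and Ma, where the difficulty lies. We give a short proof from first principles. The Hessian of the loss with respect to one neuron is a diagonal matrix plus a matrix of rank at most one. We match that neuron to the true neuron indexed by the smallest entry of the diagonal matrix. A single inequality then controls all unmatched coordinates, and the matching is a bijection almost by definition. The proof has explicit constants, allows a wider range of regularization, and improves the curvature bound by a factor of the condition number.
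\end{abstract}

\section{Introduction}
\label{sec:intro}

A gradient method can be trusted on a non-convex loss when every point with a small gradient and a nearly positive semidefinite Hessian lies near a global minimum. Few losses for neural networks are known to have this property, so it is useful to understand the known ones as simply as possible.

We consider data from the teacher network
\begin{equation}
\label{eq:model}
y=\sum_{i=1}^d w_i^\ast\, g(\inner{a_i^\ast}{x})+\eta ,
\end{equation}
where $x\in\reals^d$ has density $f$, the vectors $a_i^\ast$ are orthonormal, and the noise $\eta$ is centered and independent of $x$. For Gaussian $x$, \citet{glm} constructed a quartic loss with the above property. \citet{gmov} extended the construction to general smooth densities by replacing Hermite polynomials with score functions. Their Theorem~2, the landscape theorem, is the subject of this paper. They prove it by computing the loss with Stein's identity and then invoking Theorem~2.3 of \citet{glm}.

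The work in that theorem is to match the trained neurons with the true ones. The natural rule sends each trained neuron to its largest coordinate in the basis $(a_i^\ast)$. One must then show that this coordinate is nearly the one least used by the other neurons, and carry the error of that comparison through the rest of the argument. We use a different rule, read off from the Hessian, for which the comparison is an exact inequality and needs no proof.

Our contributions are the following.
\begin{itemize}
\item {\bf A short, self-contained proof.} The landscape analysis (Appendix~\ref{app:main}) uses two test vectors for the Hessian and the pigeonhole principle. It treats exact and approximate local minima together and quotes no landscape result.
\item {\bf Stronger and explicit bounds.} The condition number disappears from the restriction on the regularization parameter $\mu$ and from the curvature at saddle points. For small gradients, the recovery error is bounded in Frobenius norm with constant $3$.
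\end{itemize}

\noindent{\bf Related work.}
\citet{ghjy} introduced the pairwise term of the loss for orthogonal tensor decomposition, and proved the strict saddle property for equal weights under unit-norm constraints. \citet{glm} added the two regularizers that handle unequal weights and remove the constraints. Theirs is the closest work, and the only earlier proof of the full statement that we know. We keep their outline: vary one row at a time, show that each row is nearly one-sparse, exclude collisions by finding an unused column, and then sharpen the error. What is new is the matching rule \eqref{eq:pivot} and the inequality \eqref{eq:light} that it yields. They replace the estimate on the second largest entry of a row. They also make it unnecessary to locate the largest entry, or to bound the row norms from above, when showing that the matching is a bijection.

Testing the Hessian on a tangent vector supported on two coordinates is a standard device for the one-component problem on the sphere; see \citet{ghjy} and the survey of \citet{ma} for that problem, in which collisions do not arise. \citet{jin} studies the local maxima of the $\ell_4$ norm on the orthogonal group, where the constraint excludes collisions. The higher-order Stein identity is taken from \citet{jsa}. The estimation of score functions from samples, a separate contribution of \citet{gmov}, is not considered here.

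\medskip
\noindent{\bf Notations.}
We write $[d]=\{1,\dots,d\}$. The symbol $\norm{\cdot}$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\norm{\cdot}_{\rm sp}$ is the spectral norm, and $|E|_\infty=\max_{j,i}|E_{ji}|$. A tensor is identified with its multilinear form. The matrices $A,A^\ast\in\reals^{d\times d}$ have rows $a_j$ and $a_i^\ast$.

\section{Score Function Identity}
\label{sec:score}

The fourth-order score function is $\calS_4(x)=\nabla^{(4)}f(x)/f(x)$. The input distribution enters the analysis only through the following known identity. We state it under concrete regularity conditions and include its proof in Appendix~\ref{app:score}.

\begin{lemma}[Stein's identity; \citealp{jsa}]
\label{lem:stein}
Let $f>0$ and $g$ be of class $C^4$. Suppose that $\nabla^{(4)}f$ is integrable, and that $g^{(m)}(\inner{a_i^\ast}{x})\nabla^{(m')}f(x)$ is integrable for all $i$ whenever $m+m'\in\{3,4\}$. Then
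\begin{equation}
\label{eq:stein}
\Expect[y\,\calS_4(x)]=\sum_{i=1}^d\kappa_i\,(a_i^\ast)^{\otimes4},
\end{equation}
with $\kappa_i=w_i^\ast\,\Expect[g^{(4)}(\inner{a_i^\ast}{x})]$.
\end{lemma}

\section{Analysis of landscape}
\label{sec:landscape}

The loss of \citet{gmov} is
\begin{align}
L(A)&=\Expect[\ell(x,y,A)]+\lambda\sum_{j}(\norm{a_j}^2-1)^2,\label{eq:loss}\\
\ell(x,y,A)&=y\sum_{j\ne l}\calS_4(x)(a_j,a_j,a_l,a_l)-\mu\,y\sum_j\calS_4(x)(a_j,a_j,a_j,a_j),\notag
\end{align}
where $j\neq l$ runs over ordered pairs. Put $B_{ji}=\inner{a_j}{a_i^\ast}$, so that $A=BA^\ast$, and let $b_j$ be the $j$-th row of $B$. By \eqref{eq:stein}, $L(A)$ equals
\begin{equation}
\label{eq:F}
F(B)=\sum_i\kappa_i\sum_{j\ne l}B_{ji}^2B_{li}^2-\mu\sum_{i,j}\kappa_iB_{ji}^4+\lambda\sum_j(\norm{b_j}^2-1)^2 .
\end{equation}

We first describe the idea of the proof. Define
\[
W_{ji}=\kappa_iB_{ji}^2,\qquad
U_{ji}=\sum_{l\ne j}W_{li},\qquad
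G_{ji}=\lambda(\norm{b_j}^2-1)+U_{ji}-\mu W_{ji}.
\]
We call $W_{ji}$ the \emph{weight} of the entry $(j,i)$. Thus $U_{ji}$ is the weight that the rows other than $j$ place in column $i$. The gradient $\Gamma=\nabla F(B)$ and the Hessian $H_j$ of $F$ with respect to $b_j$ are
\begin{equation}
\label{eq:derivs}
\Gamma_{ji}=4B_{ji}G_{ji},\qquad
H_j=4\diag\big(G_{ji}-2\mu W_{ji}\big)_{i\in[d]}+8\lambda\,b_jb_j^\top .
\end{equation}
In each row we choose a \emph{pivot} $(j,\pi(j))$ at which this diagonal matrix is smallest:
\begin{equation}
\label{eq:pivot}
\pi(j)\in\arg\min_i\,(G_{ji}-2\mu W_{ji})=\arg\min_i\,(U_{ji}-3\mu W_{ji}).
\end{equation}
A rank-one term can compensate for at most one negative diagonal entry. So at a local minimum $G_{ji}\ge2\mu W_{ji}$ away from the pivots, and $B_{ji}G_{ji}=0$ forces these entries of $B$ to vanish. Each row then has a column that the other $d-1$ rows leave empty. By \eqref{eq:pivot}, it cannot prefer a column that holds a nonzero pivot at least as heavy as its own. The full proof repeats this argument with ``light'' in place of ``zero''.

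\subsection{Theoretical results}

Write $\kmin=\min_i\kappa_i$, $\kmax=\max_i\kappa_i$ and $\kappa^\ast=\kmax/\kmin$.

\begin{assumption}
\label{ass:main}
\begin{enumerate}
\item[(a)] Identity \eqref{eq:stein} holds, with $\kappa_i>0$ for all $i$.
\item[(b)] $0<\mu\le1/100$ and $\lambda\ge100\,\kmax$.
\item[(c)] $A^\ast$ is an orthogonal matrix.
\end{enumerate}
\end{assumption}

Set
\[
\tau_0=\frac{\mu\kmin}{10\,d},\qquad
\varepsilon_0=\frac{\tau_0}{10\sqrt{\kappa^\ast}},\qquad
s_i=\Big(1-\frac{\mu\kappa_i}{\lambda}\Big)^{-1/2}\in\Big[1,\;1+\frac{\mu\kmax}{\lambda}\Big].
\]
Let $\calM$ be the set of matrices $PDA^\ast$, where $P$ is a permutation matrix and $D$ is diagonal with $D_{ii}=\pm s_i$.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}
\item The local minima of $L$ are exactly the points of $\calM$, and all of them are global.
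\item Let $\varepsilon\ge0$, and suppose that $\norm{\nabla L(A)}\le\varepsilon$ and $\lambda_{\min}(\nabla^2L(A))\ge-\tau_0$. Then $A=PDA^\ast+EA^\ast$, with $P$ and $D$ as above and
\[
|E|_\infty\le\norm{E}\le\frac{C\varepsilon}{\kmin},\qquad
C=\begin{cases}3&\text{if }\varepsilon\le\varepsilon_0,\\[2pt]
300\,d^{3/2}\sqrt{\kappa^\ast}/\mu&\text{otherwise.}\end{cases}
\]
\item Every critical point $A\notin\calM$, and in particular every saddle point, has $\lambda_{\min}(\nabla^2L(A))<-\tau_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison]
Theorem~2 of \citet{gmov} assumes $\mu<c/\kappa^\ast$ and $\lambda\ge\kmax/c$ with $c\le0.01$, which implies Assumption~\ref{ass:main}(b). Its curvature threshold $\tau=c\min\{\mu\kmin/(\kappa^\ast d),\lambda\}$ is at most $\tau_0/(10\kappa^\ast)$. Its error bounds are $D_{ii}=\pm1\pm O(\mu\kmax/\lambda)$ and $|E|_\infty=O(\varepsilon/\kmin)$. It therefore follows from Theorem~\ref{thm:main}. Our constant $C$ is absolute for $\varepsilon\le\varepsilon_0$, a range that includes all $\varepsilon\le\tau$. Example~\ref{ex:flat} shows that no absolute constant works for all $\varepsilon>0$.
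\end{remark}

\begin{remark}[Conventions]
\citet{gmov} print the penalty both as $(\norm{a_j}^2-1)^2$ and as $(\norm{a_j}-1)^2$. The first is the one their proof requires. With the second, $L$ is unbounded below, as one sees by taking $a_1=ta_1^\ast$ with the other rows zero and letting $t\to\infty$. They also ask only that the $\kappa_i$ share a sign. Their bounds presuppose that it is positive; if it is negative, one replaces $y$ by $-y$, as in \citet{glm}.
\end{remark}

\subsection{Finite Sample Regime}

Let $\hat L$ be \eqref{eq:loss} with the expectation replaced by an average over $n$ independent samples. The function $\ell(x,y,\cdot)$ is a quartic form in the $d^2$ entries of $A$. Let $Z(x,y)$ be its symmetric coefficient tensor, and put $\sigma^2=\Expect\norm{Z}^2$. The recovery guarantee passes to $\hat L$ without truncation or a uniform convergence theorem.

\begin{corollary}
\label{cor:finite}
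Let Assumption~\ref{ass:main} hold, and let $0<\varepsilon\le\varepsilon_0$, $\delta\in(0,1)$ and $n\ge576\,d^3\sigma^2/(\delta\varepsilon^2)$. With probability at least $1-\delta$, every $A$ with $\norm{\nabla\hat L(A)}\le\varepsilon/2$ and $\lambda_{\min}(\nabla^2\hat L(A))\ge-\tau_0/2$ lies within distance $3\varepsilon/\kmin$ of $\calM$.
\end{corollary}

For their finite sample result, \citet{gmov} assume that $\norm{x}$ has exponentially decaying tails, and that $\norm{\nabla_A\ell}\le K\norm{x}^q$ when the rows of $A$ have norm at most $2$, with $K=\mathrm{poly}(d)$ and $q$ constant. Euler's identity then gives $|\ell|\le K\norm{x}^q/4$ for $\norm{A}\le1$. By polarization, each of the $d^8$ entries of $Z$ is at most $3K\norm{x}^q$ in absolute value. So $\sigma^2=\mathrm{poly}(d)$ under their assumptions.

\section{Limits of the bounds}

One family of matrices shows that both thresholds in Theorem~\ref{thm:main} must decrease with the dimension.

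\begin{example}[Flat matrices]
\label{ex:flat}
Let $d\ge4$ and $\kappa_i=1$ for all $i$. Take $B_{ji}=\sqrt{r/d}$ for all $j,i$, where $0\le r\le1$. Every $G_{ji}$ equals $\gamma(r)=\lambda(r-1)+(d-1-\mu)r/d$. Differentiating $\Gamma$ in a direction $V$ gives
\[
\nabla^2F(B)[V,V]=4\gamma\norm{V}^2+\frac{8r}{d}\Big(\lambda\norm{V\mathbf 1}^2+\norm{V^\top\mathbf 1}^2-(1+\mu)\norm{V}^2\Big)
\ge\Big(4\gamma-\frac9d\Big)\norm{V}^2,
\]
where $\mathbf 1$ is the all-ones vector. Since $\gamma(0)<0$ and $4\gamma(1)>9/d$, both of the following choices of $r$ are possible.
\begin{itemize}
\item If $\gamma(r)=0$, then $B$ is a saddle point with $\lambda_{\min}(\nabla^2F(B))\ge-9/d$. For fixed $\mu$, the order $1/d$ of $\tau_0$ is therefore optimal.
\item If $4\gamma(r)=9/d$, then the Hessian is positive semidefinite and $\norm{\Gamma}\le9/\sqrt d$. All entries of $B$ are at most $1/2$, so $|B-PD|_\infty\ge1/4$ whenever all $|D_{ii}|\ge3/4$. A constant $C$ that is valid for every $\varepsilon$ must therefore be at least $\sqrt d/36$.
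\end{itemize}
\end{example}

\section{Conclusion}

Once the Hessian is used to choose the matching between trained and true neurons, the landscape theorem follows from a few scalar inequalities. The resulting curvature bound has the optimal order in $d$ for fixed $\mu$. We have not determined the best gradient threshold. With the other parameters fixed, our proof gives order $1/d$, while Example~\ref{ex:flat} only rules out thresholds of order larger than $1/\sqrt d$.

\appendix

\section{Proof of Section~\ref{sec:score}}
\label{app:score}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
The noise contributes $\Expect[\eta]\,\Expect[\calS_4(x)]=0$. If a $C^1$ function and one of its partial derivatives are both integrable, that derivative has integral zero. Applying this to the products with $m+m'=3$ justifies four integrations by parts, which give
\[
\int g(\inner{a_i^\ast}{x})\,\nabla^{(4)}f(x)\,dx
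=(a_i^\ast)^{\otimes4}\int g^{(4)}(\inner{a_i^\ast}{x})\,f(x)\,dx .
\]
Multiply by $w_i^\ast$ and sum over $i$.
\end{proof}

\section{Proofs of Section~\ref{sec:landscape}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The map $B\mapsto BA^\ast$ is a linear isometry, so we work with $F$. Dividing $F$, the $\kappa_i$, $\lambda$ and $\varepsilon$ by $\kmin$, we may assume that $\kmin=1$. Then $1\le\kappa_i\le\kappa^\ast\le\lambda/100$, $\tau_0=\mu/(10d)$ and $\varepsilon_0\le10^{-4}$.

In Steps 1--3 we suppose that $\norm{\Gamma}\le\varepsilon\le\varepsilon_0$ and $\nabla^2F(B)\succeq-\tau_0I$. In particular $H_j\succeq-\tau_0I$ for every $j$. Choose the pivots by \eqref{eq:pivot}.

\medskip
\noindent\emph{Step 1: the non-pivot entries are light.}
Let $i\ne\pi(j)$. Test $H_j$ on a unit vector that is supported on $\{i,\pi(j)\}$ and orthogonal to $b_j$. The rank-one term in \eqref{eq:derivs} vanishes. What remains is a convex combination of two entries of the diagonal matrix, of which the $i$-th is the larger by \eqref{eq:pivot}. Hence
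\[
4G_{ji}-8\mu W_{ji}\ge-\tau_0 .
\]
If $4G_{ji}\le\tau_0$, this gives $W_{ji}\le\tau_0/(4\mu)$. Otherwise $\Gamma_{ji}=4B_{ji}G_{ji}$ gives $|B_{ji}|\le|\Gamma_{ji}|/\tau_0$. In both cases
\begin{equation}
\label{eq:light}
W_{ji}\le\frac1{40d}+\frac{\kappa^\ast\,\Gamma_{ji}^2}{\tau_0^2}.
\end{equation}
Consequently, \emph{any set of at most $d$ non-pivot entries has total weight at most $\frac1{40}+\frac1{100}<\frac1{20}$.}

\medskip
\noindent\emph{Step 2: the pivots are heavy and lie in distinct columns.}
Fix $j$. Some column $i$ contains none of the pivots of the other $d-1$ rows, so $U_{ji}\le1/20$ by Step~1. The $i$-th diagonal entry of $H_j$ gives
\[
-\tau_0/4\le (H_j)_{ii}/4\le\lambda(3\norm{b_j}^2-1)+1/20 ,
\]
and so $\norm{b_j}^2\ge3/10$. The non-pivot entries contribute at most $1/20$ to $\norm{b_j}^2$. This proves the first inequality below, and comparing $\pi(j)$ with $i$ in \eqref{eq:pivot} proves the second:
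\begin{equation}
\label{eq:heavy}
B_{j\pi(j)}^2\ge\frac14,\qquad U_{j\pi(j)}-3\mu W_{j\pi(j)}\le\frac1{20}.
\end{equation}
Suppose that two rows $j\neq l$ have their pivots in the same column $p$, with $W_{jp}\le W_{lp}$. Then $U_{jp}-3\mu W_{jp}\ge(1-3\mu)W_{lp}\ge0.97/4$, contradicting \eqref{eq:heavy}. So $\pi$ is a permutation.

\medskip
\noindent\emph{Step 3: the error is at most $3\varepsilon$.}
Let $N$ be $B$ with its pivots set to zero. Fix $j$ and put $p=\pi(j)$. Since $|B_{jp}|\ge1/2$, we have $|G_{jp}|\le|\Gamma_{jp}|/2$. Column $p$ contains no other pivot, so $U_{jp}\le1/20$. Each column $i\ne p$ contains the pivot of another row, so $U_{ji}\ge1/4$. Therefore
\[
G_{ji}\ge G_{jp}+U_{ji}-U_{jp}-\mu W_{ji}\ge-\frac\varepsilon2+\frac14-\frac1{20}-\frac\mu{20}\ge\frac18\qquad(i\ne p).
\]
Thus $|B_{ji}|\le2|\Gamma_{ji}|$ for $i\ne p$, and $\norm{N}\le2\varepsilon$.

At the pivot, the definition of $G_{jp}$ rearranges to
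\[
(\lambda-\mu\kappa_p)(B_{jp}^2-s_p^2)=G_{jp}-\lambda\sum_iN_{ji}^2-\kappa_p\sum_lN_{lp}^2 .
\]
As $s_p\ge1$, $\kappa_p\le\lambda$ and $\lambda-\mu\kappa_p\ge\lambda/2$, it follows that
\[
\big||B_{jp}|-s_p\big|\le\frac{|\Gamma_{jp}|}{\lambda}+2\sum_iN_{ji}^2+2\sum_lN_{lp}^2 .
\]
Since $\pi$ is a permutation, the vector of these $d$ errors has norm at most $\varepsilon/\lambda+4\norm{N}^2\le\varepsilon$. Take $P_{j\pi(j)}=1$ and $D_{\pi(j)\pi(j)}=\operatorname{sign}(B_{j\pi(j)})\,s_{\pi(j)}$. Then $\norm{B-PD}\le3\varepsilon$, which is part~2 for $\varepsilon\le\varepsilon_0$. The case $\varepsilon=0$ is part~3, and it shows that every local minimum of $L$ lies in $\calM$.

\medskip
\noindent\emph{Step 4: growth at infinity.}
For any $B$ we have $G_{ji}\ge\lambda(0.99\norm{b_j}^2-1)$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:growth}
\inner{\Gamma}{B}=4\sum_{j,i}B_{ji}^2G_{ji}
\ge4\lambda\Big(\frac{0.99\norm{B}^4}{d}-\norm{B}^2\Big)
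\ge\frac{\lambda\norm{B}^4}{d}
\qquad\text{if }\norm{B}^2\ge2d .
\end{equation}
So $F$ increases along rays outside a ball, and $L$ has a global minimum, which must lie in $\calM$. By \eqref{eq:F}, $L$ takes the same value $\sum_i[\lambda(s_i^2-1)^2-\mu\kappa_is_i^4]$ at every point of $\calM$. This proves part~1.

Finally, let $\norm{\Gamma}\le\varepsilon$ with $\varepsilon>\varepsilon_0$. By \eqref{eq:growth}, $\norm{B}\le\max\{\sqrt{2d},\,\varepsilon/(2\lambda)\}$. Hence, for any $PDA^\ast\in\calM$,
\[
\norm{B-PD}\le2\sqrt{2d}+\varepsilon/(2\lambda)\le3\sqrt d\,\varepsilon/\varepsilon_0,
\]
which is the remaining case of part~2.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}

\begin{proof}
Let $\Delta$ be the sample mean of $Z$ minus $\Expect Z$, and put $\theta=\varepsilon/(24d^{3/2})$. Since $\Expect\norm{\Delta}^2\le\sigma^2/n$, Markov's inequality gives $\norm{\Delta}\le\theta$ with probability at least $1-\delta$. On this event, the difference $R(A)=\hat L(A)-L(A)=\Delta(A,A,A,A)$ satisfies
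\[
\norm{\nabla R(A)}\le4\theta\norm{A}^3,\qquad\norm{\nabla^2R(A)}_{\rm sp}\le12\theta\norm{A}^2\qquad\text{for all }A.
\]
If $\norm{A}^2\ge2d$, then \eqref{eq:growth}, which does not depend on the normalization of $\kmin$, gives
\[
\norm{\nabla\hat L(A)}\ge(\lambda/d-4\theta)\norm{A}^3\ge\lambda>\varepsilon .
\]
So a point $A$ as in the statement has $\norm{A}^2<2d$. There $\norm{\nabla R}\le\varepsilon/2$ and $\norm{\nabla^2R}_{\rm sp}\le\varepsilon\le\tau_0/2$, and part~2 of Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
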